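# The Number of Threshold Units Needed for Every Dichotomy, at Every Depth and Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many threshold logic hidden units a feed-forward network needs to implement every dichotomy of every set of $N$ points in general position in $\mathbf R^n$. With fixed hidden units the answer is $N$, and one layer of variable units is known to reduce this to the fraction $1/n+O(1/N)$. We show that with $L$ hidden layers, and connections allowed to skip layers, the optimal fraction is
$$\frac{2+o(1)}{n+\sqrt{n^2+2(1-1/L)N}}+O(1/N)$$
for every fixed $L$, uniformly in $n$. For unrestricted depth we determine the optimal number to within four units, for all $N$ and $n$. The lower bounds come from showing that every architecture needs $N-1$ connections.

## 1 Introduction

A network used as a memory should be able to store any two-class labelling of its $N$ input patterns, and it should do so with few units. Kowalczyk [9] compared networks with fixed hidden units (*FHU-networks*) and networks with variable hidden units (*VHU-networks*) on this task. An FHU-network needs $N$ hidden units. For points in general position in $\mathbf R^n$, one layer of $\lceil (N-1)/n\rceil$ variable threshold units is enough, by a theorem of Sakurai [13] which refines Baum's construction [1]. This gives the ratio $1/n+O(1/N)$ of [9, Theorem 4].

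That ratio cannot be lowered if only the first hidden layer reads the input [10]. The known constructions with about $\sqrt N$ units use analog units [5, 17] or assume well-separated points [12]. Here we keep threshold units and assume only general position, but we allow any feed-forward wiring. Connections that skip layers are used in the cascade architecture [4]. Their effect on threshold networks is studied in [15] for one hidden layer, and in [8] for VC dimension and approximation rates. For general wiring, Sontag's theorem [16] shows that about $N/2$ parameters are necessary.

We raise this necessary number to $N-1$ connections for threshold networks, and give matching constructions for every depth and every input dimension. Theorem 4 of [9] corresponds to depth one. The Appendix gives consequences for Cover's capacity.

## 2 Statement of the main results

Throughout, $X\subset\mathbf R^n$ has $N\ge2$ points. It is in *general position* if any $n+1$ or fewer of its points are affinely independent. For $N>n$ this is the condition used in [9].

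Let $\theta(t)=1$ for $t\geq0$ and $\theta(t)=0$ otherwise. A *threshold network* with $h$ hidden units computes
$$v_j(x)=\theta\Big(a_j\cdot x+b_j+\sum_{i<j}w_{ji}v_i(x)\Big)\quad(1\le j\le h),\qquad F(x)=w_0+\sum_{j=1}^h w_jv_j(x).$$
Its *architecture* specifies which coordinates of the $a_j$ and which $w_{ji}$ may be non-zero. These are its *connections*; biases and output weights are not counted.

The architecture has *$L$ layers* if its hidden units can be put into $L$ ordered classes so that every connection between them goes to a higher class. Any unit may read the input. The network *implements* a dichotomy $(X_-,X_+)$ if, for some weights, $F<0$ on $X_-$ and $F>0$ on $X_+$.

### 2.1 Number of connections

**Theorem 1** *There is a non-empty open set $\Omega\subset(\mathbf R^n)^N$ of tuples in general position with the following property. For $(x_1,\dots,x_N)\in\Omega$ and any threshold network with $W$ connections, the vector $(v_1,\dots,v_h)$ takes different values at $x_i$ and $x_{i+1}$ for at most $W$ indices $i$. In particular, the alternating dichotomy requires $W\ge N-1$.*

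When only the first layer reads the input, this is due to Sakurai and Kowalczyk [13, 9, 10]. We use their moment curve and Kowalczyk's perturbation of it. To handle arbitrary wiring, we place the points at rapidly growing distances.

### 2.2 Number of hidden units

Let $H_L(N,n)$ be the least number of hidden units in an $L$-layer architecture that implements every dichotomy of every $N$-point set in general position in $\mathbf R^n$. Let $H_\infty(N,n)$ be the same minimum with no restriction on depth. Denote by $\xi_L$ the positive root of
$$n\xi+\Big(1-\frac1L\Big)\frac{\xi^2}{2}=N-1.\tag{1}$$
Our main result is the following.

**Theorem 2** *For every $L\geq1$ there is a constant $C_L$ such that, for all $N\ge2$ and $n\ge1$,*
$$\xi_L\le H_L(N,n)\le\Big(1+\frac{C_L}{\log N}\Big)\xi_L+1 .$$

For unrestricted depth the error is bounded.

**Theorem 3** *Let $h_0$ be the least positive integer with $nh_0+\binom{h_0}{2}\ge N-1$. Then $h_0\le H_\infty(N,n)\le h_0+4$.*

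An FHU-network implementing every dichotomy needs $N$ hidden units [9, Proposition 3], and $N$ suffice. Solving (1) therefore gives the following extension of [9, Theorem 4].

**Corollary 4** *Fix $L\in\{1,2,\dots,\infty\}$. For $X$ in general position, every dichotomy can be implemented by an $L$-layer threshold network having the fraction*
$$\frac{2+O(1/\log N)}{n+\sqrt{n^2+2(1-1/L)N}}+O(1/N)$$
*of the hidden units that an FHU-network needs. The implied constants depend only on $L$. The estimate is tight on a non-empty open set of domains $X$.*

## 3 Proofs

We write $1_A$ for the indicator of $A$. In the constructions, hidden units are regarded as functions on $X$. A vector $a$ for which $x\mapsto a\cdot x$ is injective on $X$ defines the *$a$-order* on $X$.

### 3.1 Proof of Theorem 1.

By equivalence of norms there is $C\geq1$ such that every polynomial of degree at most $n$ has the sum of its absolute coefficients at most $C$ times its maximum modulus on $[1/2,1]$. Put $\Lambda=2C\,N!$ and $J=[1,\Lambda^N]$.

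For a curve $c:J\to\mathbf R^n$, consider two properties of the functions $p=a\cdot c$, $a\ne0$:

* **(a)** if $a$ has at most $d$ non-zero coordinates, then $p'$ has at most $d-1$ zeros in $J$;
* **(b)** $N!\,|p(t)|<\max_{[s/2,s]}|p|$ whenever $t,s\in J$ and $s\ge\Lambda t$.

The curve $c(t)=(t,\dots,t^n)$ satisfies (a), even counting multiplicities, by Descartes' rule. It satisfies (b) because $p(0)=0$, so rescaling gives $|p(t)|\le C(t/s)\max_{[s/2,s]}|p|$.

Both properties survive small $C^n$ perturbations of $c$. For (b), normalise $\|a\|=1$ and use compactness. If (a) failed for a sequence of perturbations tending to zero, Rolle's theorem would give a limiting $p'$ with $d$ zeros counted with multiplicity, which is impossible.

By Lagrange interpolation, every tuple close enough to $(c(\Lambda^i))_{i=1}^N$ consists of the values at $\Lambda,\dots,\Lambda^N$ of such a perturbed curve. It is also in general position. Let $\Omega$ be such a neighbourhood. From now on $c$ is the perturbed curve and $x_i=c(\Lambda^i)$.

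Fix a network, and raise its biases slightly so that no argument of $\theta$ vanishes on $X$ and no output changes. Charge each index $i$ at which the hidden vector changes to the first unit that differs at $x_i$ and $x_{i+1}$. It suffices to show that a unit with $d$ connections from the input and $k$ from hidden units receives at most $d+k$ charges.

Write its argument as $a\cdot x+w\cdot u$, where $u\in\{0,1\}^{k+1}$ includes the constant 1. Let $i_1<\dots<i_M$ be its charges, with $M\geq1$. At $x_{i_\nu}$ and $x_{i_\nu+1}$ the vector $u$ has the same value $u_\nu$. Hence $a\neq0$, and there is $t_\nu\in(\Lambda^{i_\nu},\Lambda^{i_\nu+1})$ with
$$p(t_\nu)=-w\cdot u_\nu .\tag{2}$$
Put $t_0=1$. Call $\nu$ *regular* if $p'$ has no zero in $(t_{\nu-1},t_\nu)$. By (a), at most $d-1$ indices are not regular.

Let $\nu$ be regular. If $\nu>1$ and $i_\nu=i_{\nu-1}+1$, then $u_\nu=u_{\nu-1}$, so (2) and Rolle's theorem give a contradiction. Therefore $t_\nu\ge\Lambda t_{\nu-1}$, and this also holds for $\nu=1$.

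Since $p$ is monotone on $[t_{\nu-1},t_\nu]$, its maximum modulus there is attained at an endpoint. By (b), that endpoint is $t_\nu$. Using (b) again,
$$N!\,|p(t_\mu)|<|p(t_\nu)|\qquad(0\le\mu<\nu).\tag{3}$$

Suppose there were $k+2$ regular indices, so that $k+2<N$. By Cramer's rule their vectors $u_\nu$ satisfy a non-trivial integer relation with coefficients of modulus at most $(k+1)!$. By (2), the numbers $p(t_\nu)$ satisfy the same relation. By (3), its last non-zero term exceeds all the others combined, a contradiction. Thus $M\le(d-1)+(k+1)$. Q.E.D.

### 3.2 Proof of Theorem 2: the lower bound, and small or large $n$.

Layers of sizes $h_1,\dots,h_L$ with sum $h$ have at most
$$nh+\tfrac12\Big(h^2-\sum_\ell h_\ell^2\Big)\le nh+\tfrac12(1-1/L)h^2$$
connections. Theorem 1 gives $H_L\ge\xi_L$.

Sakurai's bound and (1) give $H_L\le\lceil (N-1)/n\rceil\le(1+N/n^2)\xi_L+1$. This settles $L=1$, bounded $N$, and $n\ge\sqrt N\log N$. From now on $L\ge2$ is fixed and $N$ is large.

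For small $n$ we use the fact that one unit can make independent cuts in many sets.

**Lemma 5** *Let $\mathcal L$ be the span of $1$ and some hidden units, and let $X$ be partitioned into $D,E,A_1,\dots,A_k$. Suppose $\mathcal L$ contains:*

* *a function $g$ that is positive on $D$, negative on $E$ and zero elsewhere;*
* *functions $\chi_i$ equal to $1_{A_i}$ on $A_1\cup\dots\cup A_k$.*

*Let $I_i$ be any initial segments of the $A_i$ in a common $a$-order. Then one new unit, reading the input and the given units, computes the indicator of $D\cup I_1\cup\dots\cup I_k$.*

**Proof.** Choose $t_i$ with $I_i=\{x\in A_i:a\cdot x\le t_i\}$. Take $\theta(\sum_i t_i\chi_i-a\cdot x+Mg)$ with $M$ large. Q.E.D.

**Proposition 6** *Let $m\geq2$ be even, and put $K=m(m-1)\binom L2$. Then $L$ layers of $m$ units implement every dichotomy that has at most $K$ runs of equal labels in some $a$-order.*

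**Proof.** Append empty runs so that there are exactly $K$. Divide them into consecutive sets $T_{\ell,i}$, for $1\le\ell<L$ and $1\le i<m$ in lexicographic order, where $T_{\ell,i}$ consists of $(L-\ell)m$ runs. Put $T_{L,i}=\emptyset$.

For $1\le\ell\le L$ and $0\le i\le m$, let $D_{\ell,i}$ consist of the first $(\ell-k-1)m+i$ runs of every $T_{k,j}$ with $k<\ell$. These sets increase from $\emptyset$ to $X$, and $D_{\ell,0}=D_{\ell-1,m}$ for $\ell\ge2$. The units of layer $\ell$ are
$$v_{\ell,i}=1_{D_{\ell,i}\cup T_{\ell,1}\cup\dots\cup T_{\ell,i}}\quad(1\le i<m),\qquad v_{\ell,m}=1_{D_{\ell,m}}.$$
Write $v_{\ell,0}=v_{\ell-1,m}$, with $v_{1,0}=0$.

To build layer $\ell$, apply Lemma 5 with $D=D_{\ell,0}$, $E=\emptyset$ and $g=v_{\ell,0}$. The sets $A_i$ are the $T_{k,j}\setminus D$ with $k<\ell$, together with the rest of $X\setminus D$. Outside $D$ we have $v_{k,j}-v_{k,j-1}=1_{T_{k,j}}$, which supplies the functions $\chi_i$.

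Put
$$G_\ell=\sum_{i=1}^m(-1)^i(v_{\ell,i}-v_{\ell,i-1}),\qquad F=\sum_{\ell=1}^L3^\ell G_\ell .$$
Each sequence $v_{\ell,0}(x),\dots,v_{\ell,m}(x)$ changes at most twice, so $|G_\ell|\le2$. If $x\in D_{\ell,i}\setminus D_{\ell,i-1}$, then $G_\ell(x)=(-1)^i$ and $G_k(x)=0$ for $k>\ell$. Hence $F(x)$ has sign $(-1)^i$. The number of the run containing $x$ is congruent to $i$ modulo the even number $m$. So $F$ or $-F$ implements the dichotomy. Q.E.D.

Taking the least even $m$ with $K\geq N$ gives $H_L\le\sqrt{2LN/(L-1)}+3L$. By (1), $\xi_L\ge\sqrt{2L(N-1)/(L-1)}-2n$. This proves Theorem 2 for $n\le\sqrt N/\log N$.

### 3.3 Proof of Theorem 2: the critical range.

Put $\lambda=\log N$ and assume $\sqrt N/\lambda\le n\le\lambda\sqrt N$. Then $\sqrt N/(2\lambda)\le\xi_L\le2\sqrt N$. Implied constants depend only on $L$. A probability is *negligible* if it is at most $\exp(-\sqrt N/\lambda^{O(1)})$.

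Both terms of (1) now matter. A unit must spend nearly all its weights on storing labels, and it must also provide a new independent coordinate to the higher layers. We reserve a few weights of each unit for the second purpose and choose them at random.

**Zones and blocks.** Let $q$ be the least even integer with $Lq\ge(1+1/\lambda)\xi_L$, and put
$$\kappa=\lfloor\sqrt N/\lambda^3\rfloor,\qquad t=\lfloor\sqrt N/\lambda^8\rfloor,\qquad m_\ell=n+(\ell-1)q-(L-1)\kappa .$$
Since $\kappa\le n/\lambda^2$, equation (1) gives $N\le\sum_{\ell=1}^Lqm_\ell\le2N$.

Fix an $a$-order. Append arbitrarily labelled points, keeping general position, until $X$ splits into consecutive *zones* $Z_1,\dots,Z_L$ of sizes $qm_\ell$. We keep $N$ for the original number of points.

For $\ell<L$ put $U_\ell=Z_\ell$. Let $U_L$ be the smaller label class of $Z_L$, and append further points of that class to $Z_L$ until $|U_L|=qm_L/2$.

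Divide each zone into $\kappa$ consecutive *blocks* of nearly equal size. With fewer than $L\kappa$ first-layer *marker* units, every block indicator is a linear combination of markers and the constant.

**Random cuts.** Let $Z,U,m$ stand for $Z_\ell,U_\ell,m_\ell$ with some $\ell\ge2$. Put $b=|Z|/\kappa$. Block sizes lie in $[b/2,2b]$, and
$$|U|\ge|Z|/3,\qquad \kappa\le m\le2\lambda\sqrt N,\qquad \sqrt N/\lambda^{O(1)}\le b\le4\lambda^3\sqrt N .$$

A *transversal* contains one point of each block of $Z$. Let $\mathcal F$ be a $\kappa$-dimensional affine space of functions on $Z$. Assume that for each transversal $T$ exactly one member $f_T$ vanishes on $T$, and that $f_T$ has no other zero in $Z$. The values on $T$ are then affine coordinates on $\mathcal F$.

A *random cut* is a function $v:Z\to\{0,1\}$ obtained from such a space as follows. Choose $T$ uniformly, put $v=\theta(f_T)$ outside $T$, and toss independent fair coins for the values on $T$.

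The first lemma says that a random cut cannot be predicted from $m$ of its values. Its proof uses the sampling method of Clarkson and Shor [2] and Seidel's vertex count [14].

**Lemma 7** *For $\alpha=\lambda^{-O(1)}$ there is $\rho=\lambda^{-O(1)}$ with the following property. Let $v$ be a random cut, let $Y,C\subset Z$ satisfy $|Y|\le m$ and $|C|\ge\alpha|Z|$, and let $\Phi:\{0,1\}^Y\to\mathbf R^C$ be any map. Except with negligible probability, $v$ differs from $\Phi(v|_Y)$ at $\rho|Z|$ or more points of $C$.*

**Proof.** We may assume that $\Phi$ takes values in $\{0,1\}^C$, since replacing other entries by 0 creates no disagreement. Put
$$k_0=\frac{\alpha^2\kappa}{32},\qquad r=\Big\lceil 8e\Big(\frac{4em}{k_0}\Big)^4\Big\rceil,\qquad \rho=\frac{\alpha k_0}{8r\kappa}.$$
Then $r=\lambda^{O(1)}$ and $\rho=\lambda^{-O(1)}$.

Let $C_i$ be the part of $C$ in block $i$. At least $\alpha\kappa/4$ blocks satisfy $|C_i|\ge\alpha b/2$. Let $I$ consist of those among them whose point of $T$ lies in $C_i$. Each belongs to $I$ independently with probability at least $\alpha/4$. By Chernoff's bound, $k=|I|\ge k_0$ except with negligible probability.

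Condition on such an $I$, and on the points and coins in the other blocks. This leaves a $k$-dimensional affine subspace of $\mathcal F$. Away from the conditioned points, $v$ is the strict sign pattern of a member of this subspace close to $f_T$. At most $m$ hyperplanes divide $\mathbf R^k$ into at most $(em/k)^k$ cells. So there are at most $(em/k)^k$ possible predictions $\sigma=\Phi(v|_Y)$.

Suppose $v$ differs from $\sigma$ at fewer than $\rho|Z|$ points of $C$. Then fewer than $4r\rho\kappa/\alpha\le k/2$ of the sets $C_i$, $i\in I$, contain more than $|C_i|/(2r)$ disagreements. Hence some $J\subset I$ of size $j=\lceil k/2\rceil$ satisfies
$$v\text{ differs from }\sigma\text{ on at most }|C_i|/(2r)\text{ points of }C_i,\quad\text{for all } i\in J.\tag{4}$$

Fix $\sigma$ and $J$, and condition also on the points and coins outside $J$. This leaves a $j$-dimensional space $\mathcal F'$. We now write $T$ for the remaining $j$ random points, which are independent and uniform in the $C_i$, $i\in J$. Let $\pi$ be the probability of (4).

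From each of these $C_i$ draw $r-1$ further distinct points, which is possible since $|C_i|\ge r$. Together with $T$ they form a set $R$ of $rj$ points. Given (4), with probability at least $2^{-j}$ none of the new points is a disagreement. In that case $f_T$ belongs to
$$\Pi=\{f\in\mathcal F':(2\sigma(y)-1)f(y)\ge0\text{ for all }y\in R\}.$$

Given $R$, the set $T$ is uniform among $r^j$ choices. To count those with $f_T\in\Pi$, fix a generic affine objective on $\mathcal F'$. In the coordinates $(2\sigma(y)-1)f(y)$, $y\in T$, all its coefficients are non-zero. Suppose at most $j/2$ are negative, and let $T'\subset T$ index them. Then $f_T$ is the unique minimiser on $\Pi\cap\{f|_{T'}=0\}$. Otherwise use the positive coefficients and the maximiser.

Thus $f_T$, and hence $T$, is determined by one bit and a subset of $R$ of size at most $j/2$. This gives at most $2(2er)^{j/2}$ choices. Therefore
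$$\pi\le 2^j\cdot2(2er)^{j/2}r^{-j}\le2(8e/r)^{k/4}.$$
Summing over $\sigma$ and $J$ gives at most $(em/k)^k\,2^k\cdot2(8e/r)^{k/4}\le2^{1-k}$, which is negligible. Q.E.D.

For a linear space $V$ of functions, define the *deficiency* of a set $B$ as $|B|-\dim V|_B$. Adding $v$ to $V$ lowers it by one if $v|_B\notin V|_B$, and leaves it unchanged otherwise.

**Lemma 8** *Fix a linear space $V$ of functions on $Z$. Let $v$ be a random cut, and let $B$ be an independent uniform $m$-subset of $U$. The probability that $B$ has deficiency at least $2t$ and $v|_B\in V|_B$ is negligible.*

**Proof.** Let $\mathrm{cl}(Y)$ be the set of common zeros in $U$ of the members of $V$ that vanish on $Y$. Draw the points $y_1,\dots,y_m$ of $B$ in order, and put $Y_i=\{y_1,\dots,y_i\}$. The deficiency of $B$ is the number of indices with $y_i\in\mathrm{cl}(Y_{i-1})$.

Put $Y=Y_{m-t}$, $C=\mathrm{cl}(Y)$ and $\delta=t/(2em)$. If the deficiency is at least $2t$ and $|C|<\delta|U|$, then at least $t$ of the events
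$$y_i\in\mathrm{cl}(Y_{i-1})\quad\text{and}\quad|\mathrm{cl}(Y_{i-1})|<\delta|U|$$
occur. Each has probability at most $\delta$ given the preceding points. This case therefore has probability at most $\binom mt\delta^t\le2^{-t}$.

Now fix $Y$ with $|C|\ge\delta|U|$. For $f\in V$, the restriction $f|_Y$ determines $f|_C$. Let $\Phi$ be this map, extended by zero outside $V|_Y$. If $v|_B\in V|_B$, then $B$ avoids the points of $C$ where $v$ differs from $\Phi(v|_Y)$.

By Lemma 7 with $\alpha=\delta/3$, there are at least $\rho|Z|$ such points, except with negligible probability. Given $Y$ and such a $v$, there remain $t$ points to draw, so $B$ avoids these points with probability at most $(1-\rho)^t$. Q.E.D.

**Construction.** We build the layers in order. Just before building layer $\ell$, partition $U_\ell$ uniformly at random into *groups* of size $m_\ell$. For $\ell<L$, each of the $q$ groups receives one *main unit*. These units will satisfy:

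(P) a point of $Z_\ell$ belongs to $X_+$ exactly when an odd number of the main units of layer $\ell$ equal 1 there.

This is the output rule of a parity machine (cf. [11]).

*First layer.* Fix an extra point $z$ such that $X\cup\{z\}$ is in general position. For each group $B$, independently choose one uniform point in each block of $Z_2,\dots,Z_L$. With $B$ this gives $n$ points. Take the affine function that vanishes on them and equals 1 at $z$. It has no other zero in $X$, and a small perturbation gives it any prescribed signs on those $n$ points.

Use fair coins at the random points. At a point of $B$, the functions of all other groups are non-zero, so we can choose the sign there to obtain (P).

Conditionally on the choices in other zones, each such unit restricts to a random cut of any given later zone.

*Layers $2\le\ell<L$.* Let $V_{\ell-1}$ be the span of the affine functions and the main units of lower layers. We prove below that for $2\le\ell\le L$, except with negligible probability:

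(∗) for every group $B\subset U_\ell$ and every $y\in Z_\ell\setminus B$, the set $B\cup\{y\}$ has deficiency zero for $V_{\ell-1}$.

A real vector space is not a finite union of proper subspaces. So (∗) gives $g_B\in V_{\ell-1}$ whose zero set in $Z_\ell$ is exactly $B$. It also lets us perturb $g_B$ to take any signs on $B$. Choose these signs to obtain (P). Add a small generic linear function to make the result $f_B$ injective on $X$. If (∗) fails, let $f_B$ be any injective linear function, so that the random process is always defined.

In each block $A$ of each later zone, choose an independent uniform point $y_A$, and form
$$f_B-\sum_A f_B(y_A)1_A .$$
Shift the coefficients of the $1_A$ slightly according to fair coins, and apply $\theta$. This is the main unit of $B$. Its values on $Z_\ell$ are as prescribed. Given the preceding choices, it restricts to a random cut of each later zone.

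*Proof of (∗).* Start with the affine functions on $Z_\ell$ and add the $(\ell-1)q$ lower main units one at a time. All of them are independent of the partition of $U_\ell$.

By general position, the initial deficiency of a group $B$ is at most $(\ell-1)q-\kappa$. Apply Lemma 8 to each of the first $(\ell-1)q-\kappa$ units, conditionally on the random choices preceding it. Except with negligible probability, each lowers the deficiency as long as it is at least $2t$. After these units, $B$ has deficiency below $2t$, so $B\cup\{y\}$ has deficiency at most $2t$.

Now fix $B$ and $y$ and add the last $\kappa$ units. While the deficiency is positive, choose a non-zero vector $c$ on $B\cup\{y\}$ orthogonal to the current space. It is an affine dependence, so its support has more than $n$ points.

The next transversal meets this support with probability at least $1-e^{-n/(2b)}$. When it does, at least one value of a coin on the support gives $c\cdot v\ne0$, whatever the other coins are. Each unit therefore lowers the deficiency with conditional probability at least
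$$\tfrac12\big(1-e^{-n/(2b)}\big)\ge\lambda^{-4}/20 .$$
Since $2t=o(\kappa\lambda^{-4})$, Chernoff's bound shows that the deficiency reaches zero except with negligible probability. There are only polynomially many groups, points and units, so a union bound proves (∗).

*Last layer.* Fix an outcome in which (∗) holds for all $\ell$. For each of the $q/2$ groups $B\subset U_L$, take $g_B$ as above. Add a large multiple of $1_{X\setminus Z_L}$, so that its zero set in $X$ is $B$. Then
$$1_B=\theta(g_B)+\theta(-g_B)-1,$$
as in Baum's slab construction [1]. With $q$ units we obtain $1_{U_L}$, and hence $1_{X_+\cap Z_L}$, as a linear combination of hidden units and the constant.

For $\ell<L$, Hoeffding's inequality gives signs $\varepsilon_j=\pm1$ such that the sum $S_\ell=\sum_j\varepsilon_jv_j$ over the main units of layer $\ell$ satisfies $|S_\ell|\le\lambda\sqrt q$ on $X$. Add to layer $L$ the units
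$$\theta(S_\ell-i-M1_{X\setminus Z_\ell}),\qquad i\in\mathbf Z,\quad|i|\le\lambda\sqrt q,$$
with $M$ large. Their span contains $1_{Z_\ell}$ times any function of $S_\ell$. By (P), it contains $1_{X_+\cap Z_\ell}$.

Thus $1_{X_+}-1/2$ is a possible output. The layer sizes depend only on $N,n,L$, and the total number of units is at most
$$Lq+L\kappa+L(2\lambda\sqrt q+1)=(1+O(1/\lambda))\,\xi_L .$$
This completes the proof of Theorem 2. Q.E.D.

### 3.4 Proof of Theorem 3.

A network with $h$ hidden units has at most $nh+\binom h2$ connections, so Theorem 1 gives the lower bound.

For the upper bound we successively cut off sets of equally labelled points, an idea going back to Jeroslow [6]. Lemma 5 lets us do this in many sets at once.

Choose $k$ with $2k\in\{h_0+1,h_0+2\}$. Then
$$N-1\le n(2k-1)+\tbinom{2k-1}2\le2\big(nk+k(k-1)\big).$$
So the smaller label class $P$ has at most $nk+k(k-1)$ points. Add points to $P$, keeping general position, until equality holds.

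Split $X$, in some $a$-order, into consecutive parts $R_0,Z,R_1$ containing $\binom k2$, $nk$ and $\binom k2$ points of $P$. The first two units are $r_0=1_{R_0}$ and $r_1=1_{R_1}$.

We define increasing sets $\emptyset=D_0\subset\dots\subset D_{2k}$ of *removed* points, and disjoint sets $T_j\subset R_{j\bmod2}$. Round $s$, for $1\le s\le k$, consists of steps $2s-1$ and $2s$.

At the start of round $s$, the set $Z$ has $n(k-s+1)$ unremoved points of $P$. Let $S$ be the $n$ vertices of a facet of their convex hull, or all $n$ points if $s=k$. The hyperplane through $S$ contains no other point of $X$. Perturbing its normal gives an order on $X$ in which $S$ is consecutive and precedes the other unremoved points of $P\cap Z$. We use this order throughout the round.

* Step $2s-1$ removes the remaining points of $Z$ that precede $S$. In each $T_i$ with $i\le2s-2$, it removes the remaining points that precede the first remaining point of $P$.
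* Step $2s$ removes $S$, and that first point of $P$ from each of these $T_i$.
* At each of the two steps $j$, we take as $T_j$ an initial segment of the unused part of $R_{j\bmod2}$ containing exactly $k-s$ points of $P$. If $s=k$, we take the whole unused part.

A set $T_j$ created in round $s$ loses one point of $P$ in each of the $k-s$ later rounds. The process is therefore well defined. Even steps remove exactly the points of $P$. The $T_j$ with even $j$ partition $R_0$, and those with odd $j$ partition $R_1$. Also $D_j\subset Z\cup T_1\cup\dots\cup T_{j-1}$. Hence the functions $v_j=1_{D_j}+1_{T_j}$ satisfy
$$\sum_{j=1}^{2k}(-1)^jv_j-r_0+r_1=1_P.\tag{5}$$

It remains to compute $v_j$ with one unit. Put $D=D_{j-1}$ and $e=(j-1)\bmod2$. Let $E$ be the unused part of $R_e$ before step $j$. Let the sets $A_i$ be $Z\setminus D$, the $T_i\setminus D$ with $i<j$, and the unused part of $R_{1-e}$.

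Outside $D$ we have $v_i=1_{T_i}$ for $i<j$. Together with $1,r_0,r_1$, this supplies the functions $\chi_i$ of Lemma 5. Put
$$g=\sum_{i<j,\ i\equiv e\ (\mathrm{mod}\ 2)}v_i-r_e .$$
Outside $D$, we have $g=-1_E$. On $D$, the term $v_{j-1}$ equals 1. A point of $D\cap R_e$ also lies in some $T_i$ with $i<j-1$ and $i\equiv e$, which contributes a second 1. Thus $g\geq1$ on $D$.

Finally, $v_j$ equals 1 on $D$, equals 0 on $E$, and selects an initial segment of each $A_i$. Lemma 5 applies. By (5), $2k+2\le h_0+4$ units suffice. Q.E.D.

## 4 Discussion of results

The value of additional layers depends on the size of $n$ relative to $\sqrt N$.

* For $n=o(\sqrt N)$, a second layer reduces the count from about $N/n$ to $(2+o(1))\sqrt N$. With $L\ge2$ layers the optimum is $(1+o(1))\sqrt{2LN/(L-1)}$.
* For $n\sim\sqrt N$, the optimum is asymptotically $\sqrt N$ with one layer, $2(\sqrt2-1)\sqrt N$ with two, and $(\sqrt3-1)\sqrt N$ with unrestricted depth.
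* For $n/\sqrt N\to\infty$, the one-layer count in [9] is asymptotically optimal, up to rounding, among all feed-forward threshold networks.

Whenever $n=o(N)$, the optimal networks have $(1+o(1))N$ connections. Depth saves units by letting each unit carry more connections, while the worst-case yield remains one pattern per connection.

We have placed no bound on the size or precision of the weights. We also leave open the exact value of $H_\infty$, and whether the error in Theorem 2 can be reduced to a constant depending on $L$.

## 5 Appendix: Capacity and function counting

Put $C(N,k)=2\sum_{i=0}^k\binom{N-1}{i}$. This counts the labellings of a sequence of $N$ points with at most $k$ changes of label. It is at least $2^{N-1}$ exactly when $N\le2k+2$.

Draw the points independently from an everywhere positive density. As in [3, 9], the *capacity* of an architecture is the largest $N$ for which, with probability one, it implements at least half of all dichotomies. The next statement extends the upper bound in the counting theorem of [7, 9] to arbitrary wiring.

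**Corollary 9** *With positive probability, an architecture with $W$ connections implements at most $C(N,W)$ dichotomies, so its capacity is at most $2W+2$. The fully connected architecture with $L\ge2$ layers of even width $m$ has capacity at least $m(m-1)L(L-1)$. Its capacity is therefore $(2+o(1))W$ when $m\to\infty$ and $n=o(Lm)$.*

**Proof.** The set $\Omega$ of Theorem 1 has positive probability, which gives the upper bound. By Proposition 6, the stated architecture implements at least $C(N,K-1)$ dichotomies of any $N$ distinct points, where $K=m(m-1)\binom L2$. Its capacity is thus at least $2K$. It has $W=nLm+\binom L2m^2$ connections, so $K=(1-o(1))W$ under the stated conditions. Q.E.D.
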